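# Steeply increasing weighting profiles remove all spurious stationary points for a class of input-constrained nonlinear MPC problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for nonlinear Model Predictive Control (MPC) without terminal constraints usually require the global solution of a nonconvex problem, whereas solvers return stationary points. This note shows that increasing stage weights can close this gap. The dynamics are smooth and invertible, the inputs are box-constrained and the stage cost is nondegenerate. Two weight-independent conditions are imposed: the final-state penalty alone has no false stationary point, and the minimum-time extremals satisfy a second-order condition. For sufficiently steep weights, the MPC problem then has exactly one stationary point at every state that can be steered to the origin within the horizon. The closed loop is exponentially stable on this set, without terminal constraint, control-Lyapunov function or warm start. The conditions are proved for sampled single-input $L$-Lipschitz triangular systems with diagonal quadratic cost and a horizon at least equal to the state dimension, provided that the system is cooperative and tridiagonal or that the horizon lasts less than $\pi/(2L)$. An example shows that uniform weights can fail for every horizon $N\ge2$, even with a terminal constraint.

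## 1 Introduction

Classical MPC formulations obtain stability from terminal constraints [6,11]. They do not need global optimality: once a feasible profile is known, it suffices to improve on its shifted version [15].

Terminal constraints can be avoided by using a long horizon [4,5,8] or a heavy terminal penalty [9]. Alamir [1] proposed instead to multiply the $i$-th stage cost by $(i/N)^m$. He proved that the reachability horizon $N$ is stabilizing for large $m$ if the stage cost is a local control-Lyapunov function. All these analyses start from a global minimizer, or from a profile known to have a small cost. A local solver guarantees neither.

Much less is known about arbitrary stationary points. The closest work is that of Westenbroek, Simchowitz, Jordan and Sastry [17]. They prove that stationary trajectories decay when the inputs are unconstrained, the costs are strongly convex, the input penalty is small and the linearizations are uniformly stabilizable and satisfy a matching condition. Their stationary points need not be optimal, and their counterexamples show that long horizons do not help. Global optimality is available for dynamics with convexity and monotonicity properties [7]. It also holds at interior stationary points when the cost is a convex function of an invertible transformation of the inputs [2], but active constraints weaken that conclusion.

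This note shows that the weights of [1] have a second effect. If two underlying steering problems have no traps, then *the steeply weighted problem has a single stationary point* (Proposition 1). The resulting feedback is exponentially stabilizing on the whole $N$-step null-controllable set, and it reaches any prescribed neighborhood of the origin within the minimum steering time when $m$ is large (Proposition 2). A link between increasing weights and time-optimal motion is already used in [16]. The new point here is the elimination of all other stationary points.

The assumptions are then verified for two classes of saturated triangular systems (Proposition 3). One of them allows arbitrarily strong Lipschitz nonlinearities and arbitrarily long horizons. Proposition 4 shows that a long horizon and convex terminal ingredients cannot replace the increasing weights.

Section 2 describes the problem, Section 3 lists the assumptions and Section 4 contains the results. State constraints are not treated, and the threshold on $m$ is not explicit.

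## 2 Problem statement

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in U,\tag{1}$$
where $U\subset\mathbb R^{n_u}$ is a compact box with $0$ in its interior. Fix a horizon $N$ with $M:=Nn_u\ge n$. A profile $(u_0,\dots,u_{N-1})$ is written as a vector of scalars $v=(v_1,\dots,v_M)$ in $\mathbb U:=U^N=\prod_jU_j$. The entry $v_j$ acts at step $i(j):=\lceil j/n_u\rceil-1$.

Choose $r_j\ge0$ and time stamps $t_1<\dots<t_M$ with $i(j)\le t_j<i(j)+1$. If $x_i^v$ denotes the state predicted $i$ steps ahead from $x$, the cost is
$$J_m(v|x):=\sum_{i=1}^N\Big(\frac iN\Big)^m\ell(x_i^v)+\sum_{j=1}^M\Big(\frac{t_j}N\Big)^mr_jv_j^2,\qquad m\ge1.\tag{2}$$
Two instances are of interest.

* **(C1)** $n_u=1$, $t_j=j-1$ and $r_j=r\ge0$. For $r=0$ this is the cost of [1].
* **(C2)** $n_u$ is arbitrary, no $t_j$ is an integer and all $r_j$ are positive.

A point $v\in\mathbb U$ is *stationary* for a function $J$ if $\nabla J(v)^T(v'-v)\ge0$ for all $v'\in\mathbb U$. These are the Karush–Kuhn–Tucker points. At each instant, the controller applies the first input of an arbitrary stationary point of $J_m(\cdot|x_k)$. The question is whether this stabilizes the origin.

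### 2.1 Notation

Let $E(x,v):=x_N^v$. Its Jacobian in $v$ is $G$, with columns $G_j$, and $E''[d]\in\mathbb R^n$ is its second derivative in $v$ along $d$. Likewise, $\nabla^2J[d]:=d^T\nabla^2J\,d$. A stationary point is called *strong* if $\nabla^2J[d]>0$ for all $d\neq0$ such that $d_j\,\partial_jJ=0$ for every $j$.

The set of states that admissible inputs steer to $0$ in $\tau$ steps is $\mathbb X_\tau$, and $T(x):=\min\{\tau:x\in\mathbb X_\tau\}$. Subvectors are written $z_{>j}$ and $z_{\ge j}$. The letters $c,C$ denote positive constants that are independent of $m$ and may change from line to line.

## 3 Statement of the required assumptions

The first assumption concerns regularity.

**Assumption 1.** *The maps $f$ and $\ell$ are $C^2$, $f(0,0)=0$, $\ell$ is positive definite and $\nabla^2\ell(0)\succ0$. For each $u\in U$, $f(\cdot,u)$ is a diffeomorphism of $\mathbb R^n$, with inverse $\varphi(\cdot,u)$. There is $\mu>0$ such that the functions*
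$$\rho_j(a):=\begin{cases}r_ja^2+\ell(\varphi(0,ae_1))&\text{if $t_j$ is an integer,}\\ r_ja^2&\text{otherwise}\end{cases}$$
*satisfy $a\rho_j'(a)\ge\mu a^2$ on $U_j$.*

Invertibility holds for sampled differential equations with complete flows. The condition on $\rho_j$ is automatic for (C2). Under Assumption 1, the sets $\mathbb X_\tau$ are compact and nested.

The other two assumptions involve neither $m$ nor the input penalty. One concerns the problem of reaching the origin at all.

**Assumption 2.** *For $x\in\mathbb X_N$, every stationary point $v$ of $\ell(E(x,\cdot))$ satisfies $E(x,v)=0$.*

The other concerns the problem of reaching it early. A profile $v\in\mathbb U$ with $E(x,v)=0$ is an *extremal* at $x$ if there are $q\in\{1,\dots,M\}$ and a unit vector $p$ such that the numbers $s_j:=p^TG_j$ satisfy
$$s_j(a-v_j)\ge0\quad(j<q,\ a\in U_j),\qquad s_qv_q\le0,\qquad v_{>q}=0.\tag{3}$$
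The pair $(q,p)$ is called a *certificate*. Conditions (3) are first-order conditions for making the last nonzero move as small as possible. They are a discrete form of the minimum-time maximum principle, with switching function $s$.

**Assumption 3.** *For every extremal and each of its certificates, $p^TE''[d]>0$ for all $d\ne0$ such that*
$$d_{>q}=0,\qquad Gd=0,\qquad s_jd_j=0\ \text{ for all }j.\tag{4}$$

No such $d$ exists if any $n$ columns of $G$ are linearly independent. Indeed, at most $n-1$ columns are then orthogonal to $p$, and they are independent. Assumption 3 thus includes the usual normality condition of time-optimal control. Section 4.3 verifies all three assumptions for classes of nonlinear systems.

## 4 Main results

### 4.1 Uniqueness of the stationary point

**Lemma 1.** *Under Assumption 3, if $E(x,v)=0$ and $v_{>q}=0$ for some $1\le q\le n$, then $G_1,\dots,G_q$ are linearly independent.*

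Proof. Otherwise some unit vector $p$ is orthogonal to these columns, and a dependence relation gives $d\ne0$ satisfying (4). Both $(q,p)$ and $(q,-p)$ are certificates, so $p^TE''[d]$ would be both positive and negative. $\Box$

The analysis rests on writing the cost backwards in time. Let $z=(z_1,\dots,z_{M+1}):=(v_1,\dots,v_M,y)$, where $y\in\mathbb R^n$ stands for the final state. Applying $\varphi$ repeatedly expresses the state at step $i$ as a function $\hat x_i(z)$ of $y,u_{N-1},\dots,u_i$ only. Set
$$\omega_j:=(t_j/N)^m,\qquad\omega_{M+1}:=1,\qquad\varepsilon_m:=\max_{j\le M}\omega_j/\omega_{j+1}.$$
Then $\varepsilon_m\to0$, and $J_m(v|x)=\hat J(v,E(x,v))$ with
$$\hat J(z):=\sum_{j=1}^{M+1}\omega_j\,g_j(z_{\ge j}),\qquad g_{M+1}:=\ell(y),\qquad g_j:=r_jv_j^2+\kappa_j\ell(\hat x_{i(j)}).\tag{5}$$
Here $\kappa_j=0$ unless $v_j$ is the first entry of its step. For a first entry, $\kappa_j=1$ if $t_j$ is an integer, and $\kappa_j=(i(j)/t_j)^m\to0$ otherwise.

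From now on, $x$ lies within distance $1$ of $\mathbb X_N$, and $y$ lies in a fixed closed ball centered at $0$ that contains all the corresponding final states. The $g_j$ are nonnegative and vanish at $0$ together with their gradients. Their second derivatives are bounded and equicontinuous, uniformly in $m$. For $j\le M$, one has $g_j(\cdot,0)\to\rho_j$ in $C^2$. Hence, for large $m$,
$$g_j\le C|z_{\ge j}|^2,\qquad|\nabla g_j|\le C|z_{\ge j}|,\tag{6}$$
$$v_j\,\partial_jg_j\ge\tfrac\mu2v_j^2-C|v_j||z_{>j}|\qquad(j\le M).\tag{7}$$

**Lemma 2.** *Under Assumption 1, there is $\delta>0$ such that, for large $m$ and $1\le q\le M$, the tail $\hat J_{>q}:=\sum_{j>q}\omega_jg_j$ satisfies*
$$\hat J_{>q}(z)\ge c\,\omega_{q+1}|z_{>q}|^2,\tag{8}$$
$$\nabla^2\hat J_{>q}(z)[\zeta]\ge c\,\omega_{q+1}|\zeta_{>q}|^2\qquad\text{if }|z_{>q}|\le\delta.\tag{9}$$

Proof. Integrating (7) in $v_j$ from $0$ gives $g_j\ge\frac\mu4v_j^2-C|v_j||z_{>j}|$, so that $v_j^2\le C(g_j+|z_{>j}|^2)$. Also $|y|^2\le C\ell(y)$. Descending induction yields $|z_{>q}|^2\le C\sum_{j>q}g_j$, which proves (8).

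By (7) and $\nabla^2\ell(0)\succ0$, the second derivative of $g_j$ in $z_j$ is uniformly positive definite near $0$. Young's inequality then gives $\nabla^2g_j[\zeta]\ge2c|\zeta_j|^2-C|\zeta_{>j}|^2$. In the weighted sum, the coefficient of $|\zeta_j|^2$ is at least $\omega_j(2c-CM\varepsilon_m)\ge c\,\omega_{q+1}$. $\Box$

The next lemma is the core of the argument. It uses stationarity only, and no comparison of cost values.

**Lemma 3.** *Let Assumption 1 hold. Let $m_\nu\to\infty$ and $x^\nu\to\bar x\in\mathbb X_N$. Let $v^\nu$ be stationary for $J_{m_\nu}(\cdot|x^\nu)$, with $v^\nu\to\bar v$ and $E(\bar x,\bar v)=0$. Then $\bar v$ is an extremal at $\bar x$. If Assumption 3 also holds, then $v^\nu$ is strong for all large $\nu$.*

Proof. The index $\nu$ is dropped, subsequences are extracted when needed, and bars denote limits. At $z=(v,E(x,v))$, write $\nabla_y\hat J=\Pi p$ with $\Pi\ge0$ and $|p|=1$. Since $y\to0$ and $\omega_M\to0$, one has $\Pi\to0$. The chain rule gives
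$$\partial_jJ_m=\sum_{l\le j}\omega_l\,\partial_jg_l+\Pi\,p^TG_j.\tag{10}$$

*Step 1: the scalar $\Pi$ bounds all the tails.* Put $b_j:=\omega_j|z_{\ge j}|$ and $b_{M+2}:=0$. Stationarity and $0\in U_j$ imply $v_j\partial_jJ_m\le0$. Together with (6), (7) and (10), this yields
$$b_j\le C\Big(\Pi+\varepsilon_mb_{j+1}+\sum_{l<j}b_l\Big)\qquad(j\le M).$$
The same bound holds for $j=M+1$, because $|y|\le C|\nabla\ell(y)|$ for small $y$ and $\nabla\ell(y)=\Pi p-\sum_{l\le M}\omega_l\nabla_yg_l$. By induction on $j$, all the $b_j$ are at most $C(\Pi+\varepsilon_m\max_lb_l)$. Therefore, for large $m$,
$$\omega_j|z_{\ge j}|\le C\,\Pi\qquad(1\le j\le M+1).\tag{11}$$

*Step 2: the limit is an extremal.* One may assume that $\Pi/\omega_j$ converges in $[0,\infty]$ for each $j\ge2$. Let $q\ge1$ be the smallest index with $\Pi/\omega_{q+1}\to0$. Then $q\le M$, and $z_{>q}\to0$ by (11). If $q=1$, conditions (3) hold with $\bar p$ or with $-\bar p$.

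If $q\ge2$, then $\theta:=\lim\omega_q/\Pi$ is finite and $\omega_j/\Pi\to0$ for $j<q$. With $s_j:=\bar p^T\bar G_j$, equation (10) gives
$$\partial_jJ_m/\Pi\to s_j\quad(j<q),\qquad\partial_qJ_m/\Pi\to s_q+\theta\rho_q'(\bar v_q).\tag{12}$$
Passing to the limit in the stationarity inequalities gives the first condition in (3), as well as
$$s_q\bar v_q\le-\theta\mu\bar v_q^2.\tag{13}$$
Thus $(q,\bar p)$ is a certificate.

*Step 3: second order.* Suppose that, along a subsequence, there are unit vectors $d$ with $d_j\partial_jJ_m=0$ for all $j$ and $\nabla^2J_m[d]\le0$. Apply Step 2 to this subsequence and let $d\to\bar d$. With $\zeta:=(d,Gd)$,
$$0\ge\nabla^2J_m[d]=\nabla^2\hat J_{>q}[\zeta]+\sum_{j\le q}\omega_j\nabla^2g_j[\zeta]+\Pi\,p^TE''[d].\tag{14}$$
The last two terms are $o(\omega_{q+1})$, so (9) forces $\zeta_{>q}\to0$. This means that $\bar d_{>q}=0$ and $\bar G\bar d=0$. For $q=1$ this contradicts Lemma 1.

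Let $q\ge2$. By (12), $s_j\bar d_j=0$ for $j<q$. Since $\bar p^T\bar G\bar d=0$, also $s_q\bar d_q=0$, so $\bar d$ satisfies (4). Discard the nonnegative first term on the right of (14), divide by $\Pi$ and take the limit:
$$\theta\rho_q''(\bar v_q)\bar d_q^2+\bar p^T\bar E''[\bar d]\le0.$$
If $\theta\bar d_q\ne0$, then $s_q=0$, hence $\bar v_q=0$ by (13), and $\rho_q''(0)\ge\mu$. The first term is therefore always nonnegative. This contradicts Assumption 3. $\Box$

The passage from local to global is a classical connectedness argument. It is combined here with the capture property of gradient methods [3].

**Lemma 4.** *Let $J$ be $C^2$ on $\mathbb U$, let $\eta\le\infty$, and let $\mathcal C$ be a connected component of $\{v\in\mathbb U:J(v)<\eta\}$. If all stationary points in $\mathcal C$ are strong, there is exactly one. The projected gradient method with a sufficiently small constant step converges to it from every point of $\mathcal C$.*

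Proof. A strong point $v$ is a strict local minimizer, by the second-order sufficient condition. It is also isolated among stationary points. Indeed, let $v+d$ be stationary with $d$ small. Each coordinate with $\partial_jJ(v)\ne0$ lies at the same bound in $v$ and $v+d$, so $d_j=0$. Adding the two stationarity inequalities gives $(\nabla J(v+d)-\nabla J(v))^Td\le0$, which forces $d=0$.

Let $L_J>0$ be a Lipschitz constant of $\nabla J$, and let $\Gamma(v)$ be the projection of $v-\nabla J(v)/L_J$ on $\mathbb U$. For $d=\Gamma(v)-v$ and $\lambda\in[0,1]$,
$$J(v+\lambda d)\le J(v)-\tfrac12\lambda L_J|d|^2.$$
Thus $\Gamma(\mathcal C)\subset\mathcal C$, and the steps of each orbit tend to zero. The cluster set of an orbit is then connected and consists of stationary points of $\mathcal C$. As these are isolated, each orbit converges.

Around a stationary point $v\in\mathcal C$, take a closed ball $B\subset\mathcal C$, relative to $\mathbb U$, in which $v$ is the only stationary point and the only minimizer. Take a smaller open ball $B'$ around $v$ with $\Gamma(B')\subset B$. The set $\{w\in B:J(w)<\min_{B\setminus B'}J\}$ is a $\Gamma$-invariant neighborhood of $v$, so the basin of $v$ is open. The basins partition the connected set $\mathcal C$, hence there is only one. $\Box$

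**Proposition 1.** *Let Assumptions 1 and 3 hold.*

*(a) There is $\eta>0$ such that, for all large $m$ and all $x\in\mathbb X_N$, each connected component of $\{v\in\mathbb U:J_m(v|x)<\eta\}$ contains exactly one stationary point.*

*(b) If Assumption 2 also holds, there are $m^*$ and a bounded open set $\mathcal N\supset\mathbb X_N$ such that, for $m\ge m^*$ and $x\in\mathcal N$, the function $J_m(\cdot|x)$ has exactly one stationary point $v^*(x,m)$ in $\mathbb U$. This point is the global minimizer and depends continuously on $x$. The projected gradient method of Lemma 4 converges to it from any initial guess.*

Proof. By Lemma 4, it suffices to show that the stationary points concerned are strong. If this failed in (a), there would be non-strong stationary points $v^\nu$ with $m_\nu\to\infty$, $x^\nu\in\mathbb X_N$ and $\ell(E(x^\nu,v^\nu))\le J_{m_\nu}(v^\nu|x^\nu)\to0$. A convergent subsequence contradicts Lemma 3.

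If it failed in (b), there would be non-strong stationary points with $m_\nu\to\infty$, $x^\nu\to\bar x\in\mathbb X_N$ and $v^\nu\to\bar v$. Since $J_m\to\ell\circ E$ in $C^1$ on compact sets, $\bar v$ is stationary for $\ell(E(\bar x,\cdot))$. Assumption 2 gives $E(\bar x,\bar v)=0$, and Lemma 3 is again contradicted. Continuity follows from uniqueness of the minimizer and compactness of $\mathbb U$. $\Box$

### 4.2 Stability of the closed loop

Lemma 3 has the following converse.

**Lemma 5.** *Under Assumptions 1 and 3, every extremal $\bar v$ at $x$ is the limit, as $m\to\infty$, of local minimizers $v^m$ of $J_m(\cdot|x)$.*

Proof. If $\bar v=0$, then $x=0$ and one takes $v^m=0$. Otherwise let $q$ be the last index with $\bar v_q\neq0$. If $(q',p)$ is a certificate, then $q\le q'$, and $(q,p)$ is also a certificate (take $a=0$ in (3) when $q<q'$).

For some $\delta\in(0,|\bar v_q|)$, the profile $\bar v$ is the only $v\in\mathbb U$ such that
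$$|v-\bar v|\le\delta,\qquad E(x,v)=0,\qquad v_{>q}=0,\qquad|v_q|\le|\bar v_q|\ \text{ if }q\ge2.\tag{15}$$
For $q=1$ this follows from $G_1\ne0$ (Lemma 1). For $q\ge2$, suppose that such profiles $\bar v+w$ exist with $0\ne w\to0$ and $w/|w|\to d$. By (3), $s_jw_j\ge0$ for all $j$. Moreover,
$$0=Gw+\tfrac12E''[w]+o(|w|^2).$$
Hence $Gd=0$, and the nonnegative numbers $s_jd_j$ sum to zero, so $d$ satisfies (4). Multiplying the expansion by $p^T$ gives $p^TE''[d]\le0$, contrary to Assumption 3.

Now let $v^m$ minimize $J_m(\cdot|x)$ over $\{v\in\mathbb U:|v-\bar v|\le\delta\}$. By (5),
$$J_m(v^m|x)\le J_m(\bar v|x)=\omega_q\big(\rho_q(\bar v_q)+o(1)\big).$$
By (8), each cluster point $v$ of $(v^m)$ satisfies $v_{>q}=0$ and $E(x,v)=0$. If $q\ge2$, then $\omega_q>0$, and $\omega_qg_q\le J_m$ gives $\rho_q(v_q)\le\rho_q(\bar v_q)$. As $v_q$ and $\bar v_q$ have the same sign, $|v_q|\le|\bar v_q|$. Thus (15) holds and $v^m\to\bar v$. For large $m$ the ball constraint is inactive, so $v^m$ is a local minimizer on $\mathbb U$. $\Box$

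**Proposition 2.** *Under Assumptions 1–3, $\mathbb X_N$ is a neighborhood of the origin. For all $\sigma\in(0,1)$ and $\epsilon>0$ there are $m^*$ and $C$ with the following property. If $m\ge m^*$ and $x_0\in\mathbb X_N$, every closed-loop trajectory generated by stationary points of (2) stays in $\mathcal N$ and satisfies*
$$|x_k|\le C\sigma^k|x_0|\quad(k\ge0),\qquad|x_k|\le\epsilon\quad(k\ge T(x_0)).$$

Proof. On $\mathcal N$, the closed loop is a single-valued map $f_m$ by Proposition 1, and $f_m(0)=0$.

*Step 1: the limit feedback is time-optimal.* Let $x^\nu\to x\in\mathbb X_N$ and $m_\nu\to\infty$. By Assumption 2 and Lemma 3, every cluster point of $v^*(x^\nu,m_\nu)$ is an extremal at $x$. By Lemma 5 and Proposition 1, every extremal at $x$ equals $\lim_mv^*(x,m)$. So there is exactly one extremal $\bar v(x)$, and
$$v^*(x^\nu,m_\nu)\to\bar v(x),\qquad f_{m_\nu}(x^\nu)\to\bar f(x),\tag{16}$$
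where $\bar f(x)$ is the successor of $x$ under $\bar v(x)$. In particular $\bar v(0)=0$.

Let $x\in\mathbb X_\tau$ with $1\le\tau\le N$, and put $q=\tau n_u$. A profile that reaches $0$ in $\tau$ steps and then vanishes costs at most $C\omega_q$. Optimality and (8) give $\bar v(x)_{>q}=0$. As the final state is zero and $f(\cdot,0)$ is injective, $\bar v(x)$ reaches $0$ at step $\tau$. Hence
$$\bar f(\mathbb X_\tau)\subset\mathbb X_{\tau-1}.\tag{17}$$

*Step 2: contraction near the origin.* Let $(A,B)$ be the linearization of (1) at the origin, and let $G^0$ be the value of $G$ at $(0,0)$. By Lemma 1, the first $n$ columns of $G^0$ are independent. For small $x$, the implicit function theorem gives an admissible profile $v^0(x)=Kx+o(|x|)$, supported on the first $n$ entries, with $E(x,v^0(x))=0$. Here $A^N+G^0K=0$. Thus $\mathbb X_N$ is a neighborhood of $0$.

By (6), this profile costs at most $C\omega_n|x|^2$. By (8), the minimizer and its final state $y^*$ therefore satisfy
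$$|v^*_{>n}|+|y^*|\le C\sqrt{\varepsilon_m}\,|x|.$$
Since $y^*=G^0(v^*-Kx)+O(|x|^2+|v^*|^2)$, it follows that
$$|v^*-Kx|\le C\big(\sqrt{\varepsilon_m}\,|x|+|x|^2+|v^*|^2\big).$$
Let $(x,m)\to(0,\infty)$. Then $v^*\to0$ by (16), so this inequality gives first $v^*=O(|x|)$ and then $v^*=Kx+o(|x|)$. Consequently $f_m(x)=A_cx+o(|x|)$, where $A_c:=A+BK_0$ and $K_0$ consists of the first $n_u$ rows of $K$.

The profile $Kx$ is the only one supported on the first $n$ entries that steers the linearized system from $x$ to $0$ in $N$ steps. Its one-step shift, padded with zeros, must therefore equal $KA_cx$. Hence $KA_c^N=0$. The matrix $K$ is injective because $A$ is invertible, so $A_c^N=0$.

Choose a norm with $\|A_c\|\le\sigma/2$. There is a ball $\mathcal B\subset\mathbb X_N\cap\{|x|\le\epsilon\}$ for this norm, centered at $0$, on which $\|f_m(x)\|\le\sigma\|x\|$ for all large $m$.

*Step 3: entering the ball.* Let $m_\nu\to\infty$ and $x_0^\nu\to x_0$ in $\mathbb X_\tau$. By (16) and (17), $x_k^\nu\to\bar f^k(x_0)\in\mathbb X_{\tau-k}$ for $k\le\tau$. Since $\mathbb X_\tau$ is compact, for large $m$ every trajectory from $\mathbb X_\tau$ stays in $\mathcal N$ and lies in $\mathcal B$ at time $\tau$. Both estimates now follow from Step 2 and the boundedness of $\mathcal N$. $\Box$

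### 4.3 Triangular systems with a saturated input

Let $U$ be an interval, and let (1) be obtained by zero-order-hold sampling, with period $h$, of
$$\dot\xi_i=F_i(\xi_1,\dots,\xi_{i+1}),\quad i=1,\dots,n,\qquad\xi_{n+1}:=u.\tag{18}$$
Assume that $F$ is $C^2$ and $F(0,0)=0$. Assume also that, on $\mathbb R^n\times U$, one has $\partial F_i/\partial\xi_{i+1}>0$ and $\|\partial F/\partial\xi\|_2\le L$. Put $H:=Nh$ and consider two cases.

* **(T1)** $\partial F/\partial\xi$ is tridiagonal with nonnegative subdiagonal. The values of $L$, $h$ and $N$ are arbitrary.
* **(T2)** $LH<\pi/2$.

Case (T1) includes monotone cascades. It also includes finite-difference models of one-dimensional reaction–diffusion equations with one boundary input and any $C^2$ Lipschitz reaction term vanishing at $0$, possibly unstable or multistable. Case (T2) includes the pendulum on short horizons.

A *variational system* is a linear system $\dot\chi=A(t)\chi+b(t)e_nw$ on a subinterval of $[0,H]$, whose piecewise continuous coefficients are averages of $(\partial F/\partial\xi,\partial F_n/\partial u)$ over segments in $\mathbb R^n\times U$. The linearization along a trajectory is of this type. So is the equation satisfied by the difference of two trajectories. The next lemma adapts Pólya's factorization of differential operators [13].

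**Lemma 6.** *Assume (T1) or (T2), and fix a time $t'$ in the interval of a variational system. A linear change of coordinates, equal to the identity at $t'$, turns the system into a chain*
$$\dot\chi_i=\alpha_i(t)\chi_{i+1},\qquad\alpha_i>0,\qquad\chi_{n+1}:=w.$$

Proof. We first check that the principal minors of the transition matrix $\Phi(t,t')$ are positive.

In case (T1), $A(t)$ is tridiagonal with nonnegative off-diagonal entries. By Schwarz's theorem [14] (see also [10]), all minors of $\Phi(t,t')$ are then nonnegative for $t\ge t'$. A nonsingular matrix with this property has positive principal minors [12, Ch. 1]. Jacobi's formula for the minors of an inverse covers $t<t'$.

In case (T2), the direction of a nonzero solution of $\dot\chi=A\chi$ turns with speed at most $L$. So $\chi^T\Phi(t,t')\chi>0$ for all $\chi\neq0$, and every principal submatrix has a positive determinant.

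One can therefore factor $\Phi(t,t')=\Lambda(t)R(t)$, with $\Lambda$ lower triangular with positive diagonal and $R$ unit upper triangular. Both factors are continuous and piecewise $C^1$, and $\Lambda(t')=I$. In the coordinates $\Lambda^{-1}\chi$, the system matrix is
$$\Lambda^{-1}A\Lambda-\Lambda^{-1}\dot\Lambda=\dot RR^{-1}.$$
The right side is strictly upper triangular. The left side vanishes above the superdiagonal, and its superdiagonal entries are $A_{i,i+1}\Lambda_{i+1,i+1}/\Lambda_{ii}>0$. Finally, $\Lambda^{-1}e_n=e_n/\Lambda_{nn}$. $\Box$

The following variation-diminishing argument compares two different variational systems.

**Lemma 7.** *Assume (T1) or (T2). Let $\tilde G,G\in\mathbb R^{n\times N}$ map the sampled input to the final state for two variational systems on $[0,H]$ starting from zero. If $d\ne0$, $p\neq0$ and $p_i(\tilde Gd)_i\ge0$ for all $i$, then $(p^TG_j)d_j>0$ for some $j$.*

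Proof. By Lemma 6 with $t'=H$, the systems may be taken to be chains, with coefficients $\alpha_i$ for $\tilde G$ and $\beta_i$ for $G$. Let $\chi$ be the response of the first chain to $d$. Then $\chi(0)=0$, $\chi(H)=\tilde Gd$, and no $\chi_i$ vanishes identically. Define the adjoint of the second chain by
$$\dot\psi_1=0,\qquad\dot\psi_i=-\beta_{i-1}\psi_{i-1},\qquad\psi(H)=p.$$
Then $p^TG_j=\int_{(j-1)h}^{jh}\beta_n\psi_n\,dt$. Suppose that $(p^TG_j)d_j\le0$ for all $j$. Changing the signs of both $d$ and $p$ if necessary, assume that the first nonzero entry of $d$ is positive.

For a function $g$, let $S(g)$ be the supremum of the lengths of sequences $a_1<a_2<\cdots$ in $(0,H)$ with $(-1)^lg(a_l)>0$. Define $S'(g)$ in the same way with $\ge$ in place of $>$. We show by descending induction that
$$S'(\psi_i)>S(\chi_{i+1})\qquad(i=n,\dots,1).\tag{19}$$

If $d$ has $\lambda$ sign changes, then $S(\chi_{n+1})=\lambda$. Each of the $\lambda+1$ runs of equal signs in $d$ supplies a point where $\psi_n$ vanishes or has the opposite sign. This proves (19) for $i=n$.

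Assume (19) for some $i\ge2$, and put $\lambda:=S(\chi_{i+1})$. Integration between consecutive points gives two facts:

* $S(\chi_i)\le\lambda$, because $\chi_i(0)=0$.
* A sequence in $(0,H]$ with $(-1)^l\psi_i(a_l)\ge0$ yields a sequence in $(0,H)$, shorter by one, with the same property for $\psi_{i-1}$.

Suppose first that $(-1)^\lambda\chi_i(H)>0$. Then $(-1)^\lambda\psi_i(H)\ge0$ by hypothesis, so $H$ can be appended to a sequence of length $\lambda+1$ for $\psi_i$. Hence $S'(\psi_{i-1})\ge\lambda+1>S(\chi_i)$.

Suppose next that $(-1)^\lambda\chi_i(H)\le0$. Then $\lambda\ge1$, since $\chi_{i+1}\ge0$ would give $\chi_i(H)>0$. If $\chi_i$ had a strictly alternating sequence $a_1,\dots,a_\lambda$, the intervals $(0,a_1),\dots,(a_\lambda,H)$ would give $S(\chi_{i+1})\ge\lambda+1$. Hence $S(\chi_i)<\lambda\le S'(\psi_{i-1})$. This proves (19).

Finally, let $i$ be the first index with $p_i\ne0$. Then $\psi_i\equiv p_i$, so (19) forces $p_i<0$ and $\chi_{i+1}\ge0$. This gives $p_i\chi_i(H)<0$, a contradiction. $\Box$

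**Proposition 3.** *Consider (18) under (T1) or (T2), with $N\ge n$ and the cost (C1) or (C2). Let $\ell$ be $C^2$ and positive definite, with $\nabla^2\ell(0)\succ0$ and*
$$\xi_i\,\partial_i\ell(\xi)\ge0\ \text{ for all }i,\qquad\nabla\ell(\xi)\ne0\ \text{ for }\xi\ne0.\tag{20}$$
*Any diagonal positive definite quadratic form qualifies. Then Assumptions 1–3 hold, and so do the conclusions of Propositions 1 and 2.*

Proof. *Assumption 1.* The flow is complete and $C^2$, so only the condition on $\rho_j$ for (C1) needs proof. Put $\gamma(a):=\varphi(0,a)$. The linearization on $[0,h]$, driven by the input $1$, goes from $\gamma'(a)$ to $0$. Apply Lemma 6 with $t'=0$ and integrate the chain backwards from $h$. This gives $(-1)^{n+1-i}\gamma_i'(a)>0$ for all $i$ and all $a\in U$.

Since $\gamma(0)=0$, the numbers $\gamma_i(a)$ and $a\gamma_i'(a)$ have the same strict sign for $a\ne0$. By (20), $a\rho_j'(a)>0$ for $a\neq0$. Also $\rho_j''(0)>0$, and compactness provides $\mu$.

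*Assumption 2.* Let $v$ be stationary with $y:=E(x,v)\ne0$, and let $v'\in\mathbb U$ satisfy $E(x,v')=0$. The difference of the two trajectories obeys a variational system, so $y=\tilde Gd$ with $d:=v-v'\ne0$. Let $G$ be the Jacobian at $v$ and $p:=\nabla\ell(y)$. By (20) and Lemma 7, $p^TG_j(v'_j-v_j)<0$ for some $j$. This contradicts stationarity.

*Assumption 3.* Lemma 7 with $\tilde G=G$ shows that no $d\ne0$ satisfies (4). $\Box$

### 4.4 Failure of uniform weights

Let $a$ be a smooth increasing diffeomorphism of $\mathbb R$ with $a(0)=0$ and $a(x)=(7+x)/4$ on $I:=[\frac12,\frac32]$. Consider
$$x_{k+1}=a(x_k)+u_k,\qquad|u_k|\le3,\qquad\ell(x)=x^2.\tag{21}$$

**Proposition 4.** *System (21), with (C1) and $r=1$, satisfies Assumptions 1–3 for every $N$, and $I\subset\mathbb X_1$. Now let $N\ge2$, and let $V:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous with $V(0)=0$. For every $x_0\in I$, the uniformly weighted cost*
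$$\sum_{i=0}^{N-1}(x_i^2+u_i^2)+V(x_N)$$
*has a strict local minimizer with $x_1\in I$. The closed loop generated by these minimizers remains in $I$ forever.*

The function $V$ may encode a terminal penalty, a terminal interval or the constraint $x_N=0$.

Proof. One has $\rho_j(u)=u^2+(a^{-1}(-u))^2$, so Assumption 1 holds. All $G_j$ are positive, which gives Assumption 3. A stationary point of $E^2$ with $E>0$ has all inputs equal to $-3$ and hence minimizes $E$, so $x\notin\mathbb X_N$. The case $E<0$ is symmetric, and Assumption 2 follows. Moreover $a(I)=[\frac{15}8,\frac{17}8]$, so $I\subset\mathbb X_1$.

Use $x_1,\dots,x_N$ as variables and minimize over $I^{N-1}\times\mathbb R$, where the cost is strongly convex. At the minimizer, $0\le x_N\le a(x_{N-1})$, so all inputs lie in $[-\frac{17}8,0]$ and are admissible. For $1\le i<N$, half of the derivative in $x_i$ equals $2x_i-a(x_{i-1})-u_i/4$. This is at most $-\frac{11}{32}$ if $x_i=\frac12$, and at least $\frac78$ if $x_i=\frac32$. Thus $x_1,\dots,x_{N-1}$ are interior to $I$, and the point is a strict local minimizer of the original problem. $\Box$

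**Remark 1 (Traps that the weights cannot remove).** Let $x\in\mathbb X_N$. By uniform convergence, a strict local minimizer of $\ell(E(x,\cdot))$ with $E\ne0$ produces a non-global local minimizer of $J_m$ for all large $m$. Moreover, the proof of Lemma 5 uses Assumption 3 only at $\bar v$, so two distinct extremals at $x$ that satisfy it produce two local minimizers. Some condition on each of the two steering problems is therefore needed for uniqueness.

**Remark 2 (The price of steepness).** By (16) and (17), the controller approaches a minimum-time law as $m$ grows, which need not be good for the unweighted cost. The spread of the weights also affects numerical conditioning, and no bound on the number of solver iterations is claimed.

## 5 Conclusion

Under Assumptions 1–3, a sufficiently steep weighting profile leaves the input-constrained MPC problem with a single stationary point. Any solver that returns a stationary point then yields the global solution and stabilizes the whole $N$-step null-controllable set. The assumptions hold for the triangular systems and costs of Proposition 3, whereas uniform weights can fail even when the assumptions are satisfied. Explicit bounds on $m$ and the treatment of state constraints remain open.

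## References

[1] M. Alamir. Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints. arXiv:1703.02761, 2017.

[2] J. H. Baayen and K. Postek. Global optimality in model predictive control via hidden invariant convexity. arXiv:2007.07062, 2020.

[3] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 2nd edition, 1999.

[4] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50(5):546–558, 2005.

[5] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. *SIAM Journal on Control and Optimization*, 48(8):4938–4962, 2010.

[6] S. S. Keerthi and E. G. Gilbert. Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations. *Journal of Optimization Theory and Applications*, 57:265–293, 1988.

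[7] K. J. Kircher and K. M. Zhang. Convexity and monotonicity in nonlinear optimal control under uncertainty. arXiv:1904.00987, 2019.

[8] J. Köhler, M. N. Zeilinger, and L. Grüne. Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs. arXiv:2110.11021, 2021.

[9] D. Limon, T. Alamo, F. Salas, and E. F. Camacho. On the stability of constrained MPC without terminal constraint. *IEEE Transactions on Automatic Control*, 51(5):832–836, 2006.

[10] M. Margaliot and E. D. Sontag. Revisiting totally positive differential systems: A tutorial and new results. *Automatica*, 101:1–14, 2019.

[11] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert. Constrained model predictive control: Stability and optimality. *Automatica*, 36:789–814, 2000.

[12] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

[13] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society*, 24:312–324, 1922.

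[14] B. Schwarz. Totally positive differential systems. *Pacific Journal of Mathematics*, 32(1):203–229, 1970.

[15] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Transactions on Automatic Control*, 44(3):648–654, 1999.

[16] R. Verschueren, H. J. Ferreau, A. Zanarini, M. Mercangöz, and M. Diehl. A stabilizing nonlinear model predictive control scheme for time-optimal point-to-point motions. In *IEEE Conference on Decision and Control*, 2017.

[17] T. Westenbroek, M. Simchowitz, M. I. Jordan, and S. S. Sastry. On the stability of nonlinear receding horizon control: A geometric perspective. arXiv:2103.15010, 2021.
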